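\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Sharp $\ell_p$ chaining bounds for the Gaussian comparison\\ of suprema of canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $2\le p<\infty$ and $1/\alpha+1/p=1$. Consider a canonical process on a finite set $T\subset\R^n$, generated by independent centered variables of variance one and $\psi_\alpha$-norm at most $M$. We prove that its expected supremum differs from the Gaussian one by at most $Cp^3M^3\gamma_\alpha(T,\ell_p)$. Thus Talagrand's chaining bound for such processes holds as an additive approximation, with constant one on the Gaussian term and no logarithmic loss. For fixed $p$ the functional is optimal on every finite metric space, in the worst case over Lipschitz images of its subsets and deterministic drifts. At the endpoint $p=\infty$ our upper and lower bounds each lose the cube of a logarithm.
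\end{abstract}

\section{Introduction}

Let $T\subset\R^n$ be finite, and let $\xi=(\xi_1,\dots,\xi_n)$ have independent centered coordinates of variance one. For a function $h:T\to\R$, called the drift, put
\[
c_\xi(T,h):=\E\max_{t\in T}\big(\langle\xi,t\rangle+h(t)\big).
\]
We write $g(T,h)$ when $\xi$ is a standard Gaussian vector $G$, and $r(T,h)$ when its coordinates are random signs. We omit $h$ when it is zero. The problem is to decide which geometric feature of $T$ governs the difference $c_\xi(T)-g(T)$. Throughout, $C$ denotes a universal constant and $R_p:=\max_{t\in T}\|t\|_p$.

Talagrand \cite{Tal02} proved that $|r(T)-g(T)|\le C\sqrt{R_2R_\infty}(\log|T|)^{3/4}$. Sharma \cite{Sha} removed the Euclidean radius from this estimate.

\begin{theorem}[Sharma]\label{thm:sharma}
If $|\xi_j|\le M$ and $\E\xi_j^3=0$ for all $j$, then
\[
|c_\xi(T)-g(T)|\le CM\max\big\{R_4(\log|T|)^{3/4},\,R_\infty\log|T|\big\}.
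\]
\end{theorem}

\noindent Without the assumption on third moments, the first term becomes $R_3(\log|T|)^{2/3}$. These bounds have the exact leading term $g(T)$, but they measure $T$ by its cardinality. Chaining has the opposite strengths. A sequence $(\cA_k)_{k\ge0}$ of successively finer partitions of $T$ is \emph{admissible} if $|\cA_0|=1$ and $|\cA_k|\le2^{2^k}$. Denoting by $\cA_k(t)$ the cell that contains $t$, one sets, for a metric $d$,
\[
\gamma_\alpha(T,d):=\inf_{(\cA_k)}\max_{t\in T}\sum_{k\ge0}2^{k/\alpha}\diam_d\cA_k(t).
\]
In all that follows, $\alpha$ and $p$ are conjugate exponents. The next result is from \cite{Tal87,Tal94}.

\begin{theorem}[Talagrand]\label{thm:tal}
Let $1\le\alpha\le2$ and let the $\xi_j$ have density proportional to $e^{-|x|^\alpha}$, rescaled to variance one. Then $c_\xi(T)$ is equivalent to $g(T)+\gamma_\alpha(T,\ell_p)$, up to constants depending only on $\alpha$.
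\end{theorem}

\noindent This depends only on the geometry of $T$, but it determines the leading term only up to a constant factor. We show that the second functional in Theorem \ref{thm:tal} controls the additive error.

\begin{itemize}
\item Theorem \ref{thm:main} states that if $2\le p<\infty$, $M\ge1$ and $\E\exp(|\xi_j/M|^\alpha)\le2$ for all $j$, then for every drift
\begin{equation}\label{eq:main}
|c_\xi(T,h)-g(T,h)|\le Cp^3M^3\,\gamma_\alpha(T,\ell_p).
\end{equation}
The right side does not involve $n$, $|T|$ or $g(T)$, even through a logarithm. Nothing is assumed about third moments.

\item Theorem \ref{thm:converse} is a converse for every finite metric space. For fixed $p<\infty$, the largest Rademacher--Gaussian difference over drifts and $1$-Lipschitz images in $\ell_p$ of subsets of $(T,d)$ is equivalent to $\gamma_\alpha(T,d)$.

\item At $p=\infty$ our results lose logarithms. By Theorem \ref{thm:boxes}, the largest difference $|r-g|$ over coordinate projections of subsets of any given $T\subset\R^n$ is $\gamma_1(T,\ell_\infty)$, up to a factor $C\log^3(en)$ in each direction.

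\item Theorem \ref{thm:emp} transfers \eqref{eq:main} to i.i.d.\ empirical processes. For classes with sup-norm entropy at most $\varepsilon^{-\beta}$, $1<\beta<2$, it gives the optimal worst-case rate $n^{1/2-1/\beta}$ for expected suprema, without logarithms.
\end{itemize}

The closest recent work concerns Berry--Esseen bounds for maxima with arbitrary covariance. It is due to Lopes and Masini \cite{LM}, to Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK}, and to He and Cheng \cite{HC}. The last two papers reach the sharp scale $R_\infty\log|T|$ for bounded summands, and the power $(\log|T|)^{1-1/p}$ when the envelope has $p$ moments. These results control distribution functions, which ours do not. They depend on $|T|$, however, and passing to a net as in \cite{CCK} loses a power of $n$ for classes of polynomial entropy.

Our proof bounds third derivatives of a smoothed maximum by Fisher information, using log-concavity. This step appears in \cite[(4.2) and (4.5)]{HC}; see also \cite{CCKK}. It does not combine directly with chaining, because the event that the maximizer lies in a given cell is not convex. The main new tool, Lemma \ref{lem:key}, addresses this. We add an auxiliary Gaussian vector and translate the regions on which the individual points win, so that regions from the same cell remain disjoint. The use of disjointness is reminiscent of Nazarov's argument for Gaussian perimeters \cite{Naz}. We then follow a random replacement path of the kind used in \cite{DZ,AL}. To avoid logarithms, we temporarily discard a different part of the chain at each stage of the path.

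The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:2} treats chains, a smoothing density and the law of the maximizer.
\item Section \ref{sec:3} proves \eqref{eq:main}.
\item Section \ref{sec:4} contains the converse, the endpoint and the application to empirical processes.
\end{itemize}

\section{Background material}\label{sec:2}

\subsection{Chains}

Fix a finite set $T$ and an admissible sequence $(\cA_k)$. For a map $X:T\to\R^n$ we write $X_1,\dots,X_n$ for its coordinate functions, and $\langle X,v\rangle=\sum_jv_jX_j$. A \emph{chain} is such a map together with a representation as a finite sum $X=\sum_{k\ge1}D_k$, where $D_k$ is constant on each cell of $\cA_k$. For $2\le q\le\infty$ set
\[
[X]_q:=\max_{t\in T}\sum_{k\ge1}2^{k(1-1/q)}\|D_k(t)\|_q .
\]
This quantity is homogeneous and subadditive, and it does not increase when coordinates are set to zero. Choose a point in each cell, and let $\pi_k(t)$ be the point chosen in $\cA_k(t)$. If the partitions eventually separate points, then $D_k=\pi_k-\pi_{k-1}$ makes $X(t)=t-\pi_0$ a chain. For an optimal admissible sequence,
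\begin{equation}\label{eq:chain}
[X]_p\le2\gamma_\alpha(T,\ell_p).
\end{equation}

\begin{lemma}\label{lem:chaining}
Let $X$ be a chain and let $W$ have independent centered coordinates.
\begin{enumerate}
\item If $1\le\alpha\le2$ and $\E\exp(|W_j|^\alpha)\le2$, then $\E\max_T|\langle X,W\rangle|\le C([X]_2+[X]_p)$.
\item If $\Pp(|W_j|>x)\le se^{1-x}$ for all $x\ge0$, then $\E\max_T|\langle X,W\rangle|\le C(\sqrt s\,[X]_2+[X]_\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\ge4$, the probability that $|\langle D_k(t),W\rangle|>v\|\langle D_k(t),W\rangle\|_{L_{2^k}}$ for some $k$ and $t$ is at most $\sum_{k\ge1}(2/v)^{2^k}\le8/v^2$. Hence the expected maximum is at most $C\max_t\sum_k\|\langle D_k(t),W\rangle\|_{L_{2^k}}$. In the first case
\[
\|\langle a,W\rangle\|_{L_r}\le C(\sqrt r\|a\|_2+r^{1/\alpha}\|a\|_p)\qquad(r\ge2)
\]
by \cite{GK}, after symmetrization and comparison of tails. In the second case Bernstein's inequality gives the bound $C(\sqrt{sr}\|a\|_2+r\|a\|_\infty)$.
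\end{proof}

Given a probability $\rho$ on $T$, let $H(z)$ denote the Shannon entropy of a map $z$ defined on $T$.

\begin{lemma}\label{lem:rd}
Let $X$ be a chain and $2\le q<\infty$. The nonincreasing function
\[
\cH(r):=\inf_{z:T\to\R^n}\big\{H(z)+r^{-q}\,\E_\rho\|X-z\|_q^q\big\}
\]
satisfies $\int_0^\infty\cH(r)\,dr\le C[X]_q$.
\end{lemma}

\begin{proof}
For $r\ge[X]_q$ take $z=0$. This range contributes at most $[X]_q$.

For smaller $r$, put $e_k(t)=\|\sum_{l>k}D_l(t)\|_q$. Let $k(t)$ be the least $k\ge0$ with $e_k(t)\le2^{k/q}r$, and let $z(t)=\sum_{l\le k(t)}D_l(t)$. Then $z(t)$ is determined by the pair $(k(t),\cA_{k(t)}(t))$. Giving each pair $(k,A)$ the weight $2^{-k-1-2^k}$ yields total weight at most one, so $H(z)\le2\E_\rho2^{k(t)}$. Consequently
\[
\cH(r)\le3\E_\rho2^{k(t)}\le3+3\E_\rho\sum_{k\ge0}2^k\one\{e_k>2^{k/q}r\}.
\]
Integrate over $r<[X]_q$ and use $\sum_k2^{k(1-1/q)}e_k(t)\le C[X]_q$.
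\end{proof}

The next lemma is the familiar splitting of chaining increments according to the size of their entries; compare \cite{Tal05}.

\begin{lemma}\label{lem:split}
Let $2\le p<\infty$ and $[X]_p\le\Gamma$. Then $X$ is a finite sum of chains $X^{(0)}+\dots+X^{(i_*)}$ such that $[X^{(0)}]_2\le\Gamma$ and, for all $2\le q\le\infty$ and $i\ge1$,
\begin{equation}\label{eq:split}
[X^{(0)}]_q\le[X]_q,\qquad [X^{(i)}]_q\le2^{1+i(p/q-1)}\,\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_k(t)=2^{-k/p}\|D_k(t)\|_p$, so that $\sum_k2^k\eta_k(t)\le\Gamma$. Let $D_k^{(0)}(t)$ retain the entries of $D_k(t)$ of modulus greater than $\eta_k(t)$. For $i\ge1$, let $D_k^{(i)}(t)$ retain those of modulus in $(2^{-i}\eta_k(t),2^{1-i}\eta_k(t)]$. Then $D_k^{(i)}(t)$ has at most $2^{k+ip}$ nonzero entries. Hence $\|D_k^{(i)}\|_q\le2^{1-i+(k+ip)/q}\eta_k$ for $i\ge1$. H\"older's inequality gives $\|D_k^{(0)}\|_2\le2^{k/2}\eta_k$.
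\end{proof}

\subsection{The hyperbolic secant density}

We smooth with $\omega(x)=1/(\pi\cosh x)$. This density has Fourier transform $1/\cosh(\pi y/2)$ and variance $\pi^2/4$. It is log-concave, and the first two derivatives of $\log\omega$ are bounded by one in modulus. Write $\omega_\sigma(x)=\sigma^{-1}\omega(x/\sigma)$.

\begin{lemma}\label{lem:sech}
\begin{enumerate}
\item For $0<\sigma\le1/2$ there is a probability density $\varpi_\sigma\ge\omega/2$ with $\omega=\varpi_\sigma*\omega_\sigma$.
\item Let $\mu,\nu$ be probability measures on $\R$ with equal means and variances, each giving mass at most $e^{1-x}$ to $\{|y|>x\}$ for all $x\ge0$. There are functions $a_l$ with $|a_l|\le C4^{-l}\omega$ such that, for every Lipschitz function $f$,
\[
\int f\,d(\nu-\mu)=\sum_{l\ge1}\int a_l(x)\,(f*\omega_{2^{-l}})'''(x)\,dx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first assertion take
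\[
\varpi_\sigma(x)=\operatorname{Re}\omega(x+\mathrm i\pi\sigma/2)=\frac{\cos(\pi\sigma/2)\cosh x}{\pi(\sinh^2x+\cos^2(\pi\sigma/2))}\ge\cos(\pi\sigma/2)\,\omega(x).
\]
By a shift of contour, its Fourier transform is $\cosh(\pi\sigma y/2)/\cosh(\pi y/2)$.

For the second, let $K(x)=\frac12\int(y-x)_+^2\,d(\nu-\mu)(y)$. Since $\nu-\mu$ annihilates quadratic polynomials, $|K|+|K''|\le C\omega$. Also $K'''=\mu-\nu$ in the sense of distributions. If $\mathsf g_\sigma$ is the density of $N(0,\sigma^2)$, it follows that
\[
\int f*\mathsf g_\sigma\,d(\nu-\mu)=\int K\,(f*\mathsf g_\sigma)'''.
\]
Telescoping over $\sigma=2^{-l}$ gives $\int f\,d(\nu-\mu)=\sum_{l\ge1}\int K_l\,(f*\mathsf g_{2^{-l}})'''$, where $K_1=K$ and $K_l=K-K*\mathsf g_{\sqrt3\,2^{-l}}$ for $l\ge2$. Taylor's formula gives $|K_l|\le C4^{-l}\omega$.

Finally, $w(x)=e^{\pi^2/8}\cos(\pi x/2)\mathsf g_1(x)$ has Fourier transform $e^{-y^2/2}\cosh(\pi y/2)$, so $\mathsf g_1=w*\omega$. Take $a_l=K_l*w_{2^{-l}}$, where $w_\sigma(x)=\sigma^{-1}w(x/\sigma)$.
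\end{proof}

\subsection{The law of the maximizer}\label{sec:system}

Let $\mathbf a_t\in\R^d$ for $t\in T$, and let $\delta>0$. Let $\zeta\in\R^d$ have independent coordinates with density $\omega$. Let $(g_t)_{t\in T}$ be independent standard Gaussian variables, independent of $\zeta$. The function
\[
u(y):=\E\max_{t\in T}\big(y(t)+\langle\mathbf a_t,\zeta\rangle+\delta g_t\big),\qquad y\in\R^T,
\]
is smooth, and $\rho_t(y):=\partial_tu(y)>0$ is the probability that $t$ is the maximizer. The set of triples $(y,\zeta,g)$ for which $t$ is a maximizer is convex. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}, $\log\rho_t$ is concave on $\R^T$.

Fix a base point $h\in\R^T$, and write $\rho=(\rho_t(h))_{t\in T}$ and $\Theta=D^3u(h)$. We denote the inner product and norm of $L_2(\rho)$ by $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$, also for vector-valued functions. For $Y\in\R^T$ set
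\[
\cL Y(t):=D\log\rho_t(h)[Y]=\frac1{\rho_t}\sum_{s\ne t}w_{st}\big(Y(t)-Y(s)\big),\qquad w_{st}=-\partial_s\partial_tu(h)\ge0 .
\]
Thus $-\cL$ generates a Markov chain which is reversible with respect to $\rho$. In particular, $\E_\rho\cL Y=0$. The resolvent $\cR_\theta=(1+\theta\cL)^{-1}$ is self-adjoint and contracts every $L_q(\rho)$. The operator $\theta\cL\cR_\theta=1-\cR_\theta$ contracts $L_2(\rho)$. Define
\[
J(Y,\eta):=\min\big\{\|\cL Y'\|_\rho^2:\ \|Y-Y'\|_\infty\le\eta\big\},\qquad \cI(Y):=\int_0^\infty J(Y,\eta)\,d\eta .
\]

\begin{lemma}\label{lem:third}
The functional $\cI^{1/3}$ is a seminorm on $\R^T$, and $|\Theta(Y,Y,Y)|\le36\,\cI(Y)$.
\end{lemma}

\begin{proof}
Homogeneity is clear. For $0<w<1$,
\[
J(Y+Y',\eta)\le w^{-1}J(Y,w\eta)+(1-w)^{-1}J(Y',(1-w)\eta).
\]
Integrating and optimizing over $w$ proves the triangle inequality.

The forms $c_t=-D^2\log\rho_t(h)$ are positive semidefinite, and
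\[
\Theta(V,Y,Y')=\sum_t\rho_tV(t)\big(\cL Y(t)\,\cL Y'(t)-c_t(Y,Y')\big).
\]
This vanishes for $V\equiv1$, because $\sum_t\rho_t(y)\equiv1$. Hence $\sum_t\rho_tc_t(Y,Y)=\|\cL Y\|_\rho^2$, and the Cauchy--Schwarz inequality gives
\[
|\Theta(V,Y,Y')|\le2\|V\|_\infty\|\cL Y\|_\rho\|\cL Y'\|_\rho .
\]
Let $Y^l$ attain $J(Y,2^l)$ for $l\in\mathbb Z$. By the symmetry of $\Theta$, the numbers $\Theta(Y^l,Y^l,Y^l)$ for $l$ and $l+1$ differ by at most $18\cdot2^lJ(Y,2^l)$. They vanish for large $l$ and tend to $\Theta(Y,Y,Y)$ as $l\to-\infty$. Summing over $l$ completes the proof.
\end{proof}

Call $X:T\to\R^n$ \emph{tame} if $X_j(t)=\langle\mathbf a_t,\mathbf b_j\rangle$ for vectors $\mathbf b_j\in\R^d$ with disjoint supports and $\|\mathbf b_j\|_1\le1$. Adding $\langle X,v\rangle$ to $y$ is then the same as translating $\zeta$ by $\mathbf Bv:=\sum_jv_j\mathbf b_j$. The likelihood ratio $\Lambda_v$ of $\zeta+\mathbf Bv$ with respect to $\zeta$ satisfies
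\begin{equation}\label{eq:LR}
\log\Lambda_v(\zeta)\ge\langle v,\tau(\zeta)\rangle-\tfrac12\|v\|_2^2,\qquad \tau_j(\zeta):=\sum_i\mathbf b_{j,i}\tanh\zeta_i .
\end{equation}
Moreover, $\tau$ is the gradient of $\Lambda_v$ at $v=0$. Therefore $m_j(t):=\cL X_j(t)$ is the conditional mean of $\tau_j(\zeta)$ given that $t$ is the maximizer. In particular, $|m_j|\le1$.

\section{Main Results}\label{sec:3}

We remain in the setting of Section \ref{sec:system}. The first lemma bounds the correlation of $m$ with test functions in terms of the entropy of an approximation $z$ of $X$. The test functions need not be functions of $z$.

\begin{lemma}\label{lem:key}
Let $X$ be tame and let $z:T\to\R^n$ be arbitrary. For each $\iota$ in a finite set $I$, take a function $\phi_\iota\in\R^T$, an index $j(\iota)\le n$ and numbers $\kappa_\iota,\varepsilon_\iota>0$. Define $\Phi:T\to\R^n$ by $\Phi_j=\sum_{j(\iota)=j}\phi_\iota$. Then
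\begin{align*}
\langle\Phi,m\rangle_\rho\le{}&H(z)+\|\Phi\|_\rho^2+\frac32\sum_\iota\kappa_\iota^2\|\cL\phi_\iota\|_\rho^2\\
&+\sum_\iota\kappa_\iota^{-2}\Big(12\varepsilon_\iota^2\,\rho(\phi_\iota\ne0)+3\E_\rho\big(|X_{j(\iota)}-z_{j(\iota)}|-\varepsilon_\iota\big)_+^2\Big).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: a perturbed problem.} Put $\psi=(\kappa_\iota\phi_\iota)_{\iota\in I}$, and let $W$ be an independent standard Gaussian vector in $\R^I$. For $y\in\R^T$ consider the affine functions
\[
\ell_t(\zeta,W,g)=h(t)+y(t)+\langle\mathbf a_t,\zeta\rangle+\langle\psi(t),W\rangle+\delta g_t .
\]
Let $\Omega_t$ be the set on which $\ell_t$ is strictly the largest. The smooth function $y\mapsto\E\max_t\ell_t-\E_\rho y$ is invariant under adding constants. It dominates $\max(h+y)-\E_\rho y$, so it is coercive modulo constants. Choose $y$ to be a minimizer. Then $\Pp(\Omega_t)=\rho_t$ for all $t$. Set
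\[
m'(t)=\E[\tau(\zeta)\mid\Omega_t],\qquad \bar w(t)=\E[W\mid\Omega_t].
\]

\emph{Step 2: stability of the conditional means.} Fix $t\in T$, $v\in\R^n$ and $w\in\R^I$. By concavity of $\log\rho_t$,
\[
\rho_t\big(h+y+\langle\psi,W\rangle+\langle X,v\rangle\big)\le\rho_t\exp\big(\cL y(t)+\langle\cL\psi(t),W\rangle+\langle m(t),v\rangle\big).
\]
Multiply by $\Xi=\exp(\langle w-\cL\psi(t),W\rangle-\|w\|_2^2/2)$ and average over $W$. The right side becomes $\rho_t\exp(\cL y(t)+\langle m(t),v\rangle)$. The left side becomes $\E[\one_{\Omega_t}\Lambda_v(\zeta)\Xi]$. By \eqref{eq:LR} and Jensen's inequality conditionally on $\Omega_t$,
\[
\langle v,m'(t)-m(t)\rangle-\tfrac12\|v\|_2^2+\langle w-\cL\psi(t),\bar w(t)\rangle-\tfrac12\|w\|_2^2\le\cL y(t).
\]
Take $v=m'(t)-m(t)$ and $w=\bar w(t)$, and average over $\rho$. The unknown function $y$ disappears because $\E_\rho\cL y=0$. We obtain $\|m'-m\|_\rho^2+\|\bar w-\cL\psi\|_\rho^2\le\|\cL\psi\|_\rho^2$. In particular,
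\begin{equation}\label{eq:stab}
\|m'-m\|_\rho\le\|\cL\psi\|_\rho,\qquad\|\bar w\|_\rho\le2\|\cL\psi\|_\rho .
\end{equation}

\emph{Step 3: disjoint translates.} Define $V:T\to\R^I$ by
\[
\kappa_\iota V_\iota=X_{j(\iota)}-z_{j(\iota)}+\varepsilon_\iota\varsigma_\iota .
\]
Here $\varsigma_\iota(t)$ is the sign of $\phi_\iota(t)$ when $\phi_\iota(t)\ne0$. Otherwise it is the point of $[-1,1]$ that minimizes $|V_\iota(t)|$. Then
\begin{equation}\label{eq:V}
\kappa_\iota|V_\iota|\le\big(|X_{j(\iota)}-z_{j(\iota)}|-\varepsilon_\iota\big)_++2\varepsilon_\iota\one\{\phi_\iota\ne0\}.
\end{equation}
Let $\Omega_t'=\Omega_t+(-\mathbf B\Phi(t),V(t),0)$. We claim that $\Omega_s'\cap\Omega_t'=\emptyset$ whenever $s\ne t$ and $z(s)=z(t)$.

Otherwise there are $x\in\Omega_t$ and $x'\in\Omega_s$ with $x-x'=(\mathbf B(\Phi(t)-\Phi(s)),\,V(s)-V(t),\,0)$. Then
\begin{align*}
0&<(\ell_t-\ell_s)(x)-(\ell_t-\ell_s)(x')\\
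&=\langle X(t)-X(s),\Phi(t)-\Phi(s)\rangle-\langle\psi(t)-\psi(s),V(t)-V(s)\rangle\\
&=-\sum_\iota\varepsilon_\iota\big(\phi_\iota(t)-\phi_\iota(s)\big)\big(\varsigma_\iota(t)-\varsigma_\iota(s)\big)\le0 .
\end{align*}
The last inequality holds because $\varsigma_\iota(t)$ is a subgradient of $|\cdot|$ at $\phi_\iota(t)$. This contradiction proves the claim.

By \eqref{eq:LR} and Jensen's inequality, $\Pp(\Omega_t')\ge\rho_te^{Q(t)}$, where
\[
Q=\langle\Phi,m'\rangle-\tfrac12\|\Phi\|_2^2-\langle V,\bar w\rangle-\tfrac12\|V\|_2^2 .
\]
The claim therefore gives $\sum_t\rho_t\,\rho\{z=z(t)\}\,e^{Q(t)}\le1$. Another application of Jensen's inequality gives $\E_\rho Q\le H(z)$. Together with \eqref{eq:stab}, this yields
\begin{align*}
\langle\Phi,m\rangle_\rho&\le H(z)+\tfrac12\|\Phi\|_\rho^2+\|\Phi\|_\rho\|\cL\psi\|_\rho+2\|V\|_\rho\|\cL\psi\|_\rho+\tfrac12\|V\|_\rho^2\\
&\le H(z)+\|\Phi\|_\rho^2+\tfrac32\|\cL\psi\|_\rho^2+\tfrac32\|V\|_\rho^2 .
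\end{align*}
It remains to insert \eqref{eq:V}.
\end{proof}

To use the lemma we need test functions that are smooth for $\cL$ and have small support. The classical obstacle problem supplies them.

\begin{lemma}\label{lem:obstacle}
Let $f\in\R^T$, let $\theta,\lambda>0$, and put $E=\{\cR_\theta f>\lambda\}$. There is $\varphi:T\to[0,1/2]$ with
\[
\rho(\varphi>0)\le2\rho(E),\qquad\theta^2\|\cL\varphi\|_\rho^2\le\tfrac12\rho(E),\qquad\langle\varphi,f\rangle_\rho\ge\tfrac\lambda2\,\rho(\cR_\theta f>2\lambda).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ minimize $\frac12\langle\varphi,(1+\theta\cL)\varphi\rangle_\rho-\langle\varphi,\one_E-\frac12\rangle_\rho$ over $\varphi\ge0$. Put $v=(1+\theta\cL)\varphi$. Then $v\ge\one_E-\frac12$, with equality where $\varphi>0$. Where $\varphi=0$ we have $v=\theta\cL\varphi\le0$.

It follows that $v=\frac12$ on $E$, that $-\frac12\le v\le0$ off $E$, and that $|v|=\frac12$ on $\{\varphi>0\}$. Since $\E_\rho v=\E_\rho\varphi\ge0$, we have $\E_\rho|v|\le\rho(E)$. This proves the bound on the support. As $\varphi=\cR_\theta v$, we also get $\varphi\le\frac12$ and $\theta^2\|\cL\varphi\|_\rho^2\le\|v\|_\rho^2\le\frac12\rho(E)$. Finally,
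\[
\langle\varphi,f\rangle_\rho=\langle v,\cR_\theta f\rangle_\rho\ge\langle v,\cR_\theta f-\lambda\rangle_\rho\ge\tfrac12\E_\rho(\cR_\theta f-\lambda)_+ .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:static}
Let $X$ be a tame chain and $4\le q<\infty$. At every base point,
\[
\sum_{j=1}^n\cI(X_j)\le Cq\,[X]_q .
\]
\end{proposition}

\begin{proof}
Put $\beta=1-2/q\in[1/2,1)$. Below, $l$ ranges over $\mathbb Z$ and $b$ over the negative integers. We write $a=a(l,b)=l-\lfloor\beta b\rfloor$, so that
\begin{equation}\label{eq:ab}
2^{l+2b/q}\le2^{a+b}<2^{l+1+2b/q}.
\end{equation}

\emph{Step 1: a good-$\lambda$ inequality.} Let $S_{a,b}=\sum_j\rho(\cR_{2^a}m_j>2^b)$. We show that
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{l,b}2^l4^bS_{a(l,b),b}\le C[X]_q .
\end{equation}
First, $\Sigma\le2\sum_j\sum_{a\in\mathbb Z}2^a\|\cR_{2^a}m_j\|_\rho^2$. This is finite, because $\|\cR_\theta m_j\|_\rho\le\min\{1,\|X_j\|_\rho/\theta\}$.

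Fix $l$ and let $c=10^{-3}$. For each pair $\iota=(j,b)$, let $\varphi_{j,b}$ be given by Lemma \ref{lem:obstacle} with $f=m_j$, $\theta=2^a$ and $\lambda=2^b$. Apply Lemma \ref{lem:key} with
\[
\phi_\iota=c2^b\varphi_{j,b},\qquad\kappa_\iota=2^a,\qquad\varepsilon_\iota=c2^{a+b}.
\]
We do this for finitely many $b$ and then pass to the limit. Summing a geometric series gives $\Phi_j^2\le c^2\sum_b4^b\one\{\varphi_{j,b}>0\}$. Thus, for every $z$,
\[
\frac c2\sum_b4^bS_{a,b+1}\le H(z)+27c^2\sum_b4^bS_{a,b}+3\E_\rho\sum_{j,b}4^{-a}\big(|X_j-z_j|-c2^{a+b}\big)_+^2 .
\]
To estimate the last sum, fix $j$ and $t$, and write $|X_j(t)-z_j(t)|=c2^lx$. The term indexed by $b$ is at most $c^2x^22^{2\beta b}$. By \eqref{eq:ab} it vanishes unless $2^{2b/q}<x$, that is, unless $2^{2\beta b}<x^{q-2}$. The sum over $b$ is therefore at most $2c^2x^q$. Optimizing over $z$, we get
\[
\frac c2\sum_b4^bS_{a,b+1}\le\cH(c2^l)+27c^2\sum_b4^bS_{a,b}.
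\]
Multiply by $2^l$ and sum over $l$. In the variables $(a,b)$ the weight is $2^{a+\lfloor\beta b\rfloor+2b}$, which grows by a factor of at most $8$ when $b$ increases by one. Hence
\[
\frac c{16}\Sigma\le\sum_l2^l\cH(c2^l)+27c^2\Sigma .
\]
Since $27c<1/16$, Lemma \ref{lem:rd} gives \eqref{eq:Sigma}. The same bound holds for the tame chain $-X$.

\emph{Step 2: approximation of $X_j$.} Fix $j$, and put
\[
\mu_a=\cR_{2^a}m_j,\qquad\mu_{a,b}=\mu_a\one\{2^b<|\mu_a|\le2^{b+1}\}.
\]
Since $|m_j|\le1$, we have $\mu_a=\sum_b\mu_{a,b}$. The resolvent identity gives $\mu_a-\mu_{a+1}=2^a\cL\cR_{2^{a+1}}\mu_a$. Telescoping, we obtain the absolutely convergent expansion
\[
\cL X_j=\sum_l\cL Y_l,\qquad Y_l:=\sum_b2^a\cR_{2^{a+1}}\mu_{a,b}\quad(a=a(l,b)).
\]
By \eqref{eq:ab}, $\|Y_l\|_\infty\le2^{l+2}\sum_b2^{2b/q}\le3q2^l$.

Next, $\cL Y_l=\sum_bv_b$ with $v_b=\frac12(1-\cR_{2^{a+1}})\mu_{a,b}$. These functions satisfy $\|v_b\|_\infty\le2^{b+1}$ and $\E_\rho|v_b|\le2^{b+1}\rho(|\mu_a|>2^b)$. Therefore
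\[
\|\cL Y_l\|_\rho^2\le2\sum_{b'\le b}\|v_{b'}\|_\infty\,\E_\rho|v_b|\le16\sum_b4^b\rho\big(|\mu_{a(l,b)}|>2^b\big).
\]
Approximating $X_j$ by $X_j-\sum_{l'\le l}Y_{l'}$ shows that
\[
J(X_j,6q2^l)\le\Big(\sum_{l'>l}\|\cL Y_{l'}\|_\rho\Big)^2\le C\sum_{l'>l}2^{(l'-l)/2}\|\cL Y_{l'}\|_\rho^2 .
\]
It follows that $\cI(X_j)\le Cq\sum_l2^l\|\cL Y_l\|_\rho^2$. Sum over $j$ and use \eqref{eq:Sigma} for $X$ and $-X$.
\end{proof}

We now pass from derivatives to comparisons. Fix $2\le p<\infty$, $M\ge1$, and a chain $X$ with $[X]_p\le\Gamma$, where $\Gamma>0$. Split $X$ as in Lemma \ref{lem:split}. For $i\ge1$ put $X^{[i]}=\sum_{k\ge i}X^{(k)}$ and $\sigma_i=2^{-ip/2}$. By \eqref{eq:split},
\begin{equation}\label{eq:scales}
\sigma_i[X^{(i)}]_2+[X^{(i)}]_\infty\le4\cdot2^{-i}\Gamma,\qquad[X^{(i)}]_{2p}+[X^{[i]}]_{2p}\le C2^{-i/2}\Gamma .
\end{equation}
Our reference law is
\[
\nu=(1-q_0)\delta_0+q_0\,\omega(x)\,dx,\qquad q_0=4/(\pi M)^2 .
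\]
Call a law \emph{regular} if it is centered, has variance $M^{-2}$, and gives mass at most $e^{1-x}$ to $\{|y|>x\}$ for all $x\ge0$. The law $\nu$ is regular.

\begin{proposition}\label{prop:swap}
Let $\mu_1,\dots,\mu_n$ be regular, and let $Z^s$ have independent coordinates with laws $(1-s)\mu_j+s\nu$. Let $1\le i\le i_*$, $S\subset\{1,\dots,n\}$ and $h\in\R^T$. Then the values of
\[
\E\max_T\Big(h+\sum_{j\in S}Z_j^sX_j^{[i]}\Big)
\]
at $s=s_0\in(0,1]$ and at $s=1$ differ by at most $Cp^2M^2\,i2^{-i/2}\,\Gamma\log(e/s_0)$.
\end{proposition}

\begin{proof}
Setting coordinates to zero preserves \eqref{eq:scales}, so we may assume that $S=\{1,\dots,n\}$. Add inside the maximum the independent random function
\[
N(t)=\sum_{k=i}^{i_*}\sum_j\sigma_k\zeta_{j,k}X_j^{(k)}(t)+\delta g_t ,
\]
where the $\zeta_{j,k}$ are independent with density $\omega$. By Lemma \ref{lem:chaining} and \eqref{eq:scales}, this changes each expectation by at most $C2^{-i}\Gamma$, provided $\delta$ is small enough. Denote the modified expectation by $\Psi(s)$. It is a polynomial in $s$, and
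\[
\Psi'(s)=\sum_j\int f_j\,d(\nu-\mu_j),
\]
where $f_j(y)$ is the modified expectation with $Z_j^s$ replaced by $y$. By Lemma \ref{lem:sech},
\begin{equation}\label{eq:Psi}
|\Psi'(s)|\le C\sum_{l\ge1}4^{-l}\sum_j\int\omega\,\big|(f_j*\omega_{2^{-l}})'''\big| .
\end{equation}

Fix $l$ and put $\sigma=2^{-l}$. Using the first part of Lemma \ref{lem:sech}, represent $Z_j^s$ as $x_j+\sigma\chi_j\zeta_j$. Here the pairs $(\chi_j,x_j)$ and the variables $\zeta_j$ are all independent, and $\zeta_j$ has density $\omega$. The variable $\chi_j\in\{0,1\}$ has mean $sq_0$. Given $\chi_j=1$, the variable $x_j$ has density $\varpi_\sigma\ge\omega/2$.

Conditionally on $(\chi,x)$ we are in the setting of Section \ref{sec:system}. The smoothing variables are the $\zeta_j$ and the $\zeta_{j,k}$, and the base point is $h+\langle X^{[i]},x\rangle$. Moreover,
\[
(f_j*\omega_\sigma)'''(y)=\E\big[\Theta(X_j^{[i]},X_j^{[i]},X_j^{[i]})\bigm|\chi_j=1,\ x_j=y\big].
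\]
Lemma \ref{lem:third} therefore gives
\begin{equation}\label{eq:mecke}
\sum_j\int\omega\,\big|(f_j*\omega_\sigma)'''\big|\le\frac{72}{sq_0}\,\E\sum_j\chi_j\,\cI(X_j^{[i]}).
\end{equation}

Let $k_l$ be the least integer $k\ge i$ with $\sigma_k<\sigma$. Each chain $\sigma_kX^{(k)}$ with $i\le k\le i_*$ is tame. The chain with coordinates $\frac\sigma3\chi_jX_j^{[k_l]}$ is tame as well. Indeed, if $\mathbf e_j$ and $\mathbf e_{j,k}$ are the basis vectors belonging to $\zeta_j$ and $\zeta_{j,k}$, we may take
\[
\mathbf b_j=\frac{\chi_j}3\Big(\mathbf e_j-\sum_{i\le k<k_l,\ k\le i_*}\frac\sigma{\sigma_k}\mathbf e_{j,k}\Big),
\]
because the ratios $\sigma/\sigma_k$ sum to at most $2$.

Apply Proposition \ref{prop:static} with $q=2p$ to each of these chains. Since $\cI^{1/3}$ is a seminorm, Minkowski's inequality and \eqref{eq:scales} yield
\begin{align*}
\Big(\sum_j\chi_j\cI(X_j^{[i]})\Big)^{1/3}&\le C(p\Gamma)^{1/3}\Big(\sum_{i\le k<k_l}\big(\sigma_k^{-2}2^{-k/2}\big)^{1/3}+\big(\sigma^{-2}2^{-k_l/2}\big)^{1/3}\Big)\\
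&\le C\big(p\Gamma\,4^l\,2^{-k_l/2}\big)^{1/3}.
\end{align*}
In the last step we used that $\sigma_k^{-2}2^{-k/2}=2^{k(p-1/2)}$ increases geometrically. As $k_l\ge\max\{i,2l/p\}$, we conclude from \eqref{eq:Psi} and \eqref{eq:mecke} that
\[
|\Psi'(s)|\le\frac{Cp\Gamma}{sq_0}\sum_{l\ge1}\min\{2^{-i/2},2^{-l/p}\}\le\frac{Cp^2M^2\,i2^{-i/2}\,\Gamma}s .
\]
Integration over $[s_0,1]$ finishes the proof.
\end{proof}

This bound diverges as $s_0\to0$. We get around the divergence by using large $i$ when only a small proportion of the coordinates has been replaced.

\begin{proposition}\label{prop:spread}
Suppose that $\Pp(|\xi_j|>Mx)\le e^{1-x}$ for all $j$ and $x\ge0$. Then, for every $h$,
\[
\Big|\E\max_T\big(h+\langle X^{[1]},\xi\rangle\big)-\E\max_T\big(h+\langle X^{[1]},G\rangle\big)\Big|\le Cp^3M^3\Gamma .
\]
\end{proposition}

\begin{proof}
The coordinates of $\xi/M$ and of $G/M$ have regular laws. By scaling, it suffices to compare any vector $Z$ with independent regular coordinates to a vector $Z'$ with law $\nu^{\otimes n}$, with error $Cp^3M^2\Gamma$.

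Let $U_1,\dots,U_n$ be uniform on $[0,1]$, and take these variables, $Z$ and $Z'$ all independent. Put $s_i=2^{-ip}$, so that $\sqrt{s_i}=\sigma_i$. For $1\le i\le i_*+1$ and $s_i\le s\le s_{i-1}$, consider the random function
\[
Y_{i,s}=h+\sum_{j:\,U_j\le s}Z_j'X_j^{[i]}+\sum_{j:\,U_j>s}Z_j\sum_{k=1}^{i_*}\one\{U_j>s_k\}X_j^{(k)} .
\]
At one end, $Y_{1,1}=h+\langle X^{[1]},Z'\rangle$. At the other end and between consecutive stages, we have
\begin{align*}
h+\langle X^{[1]},Z\rangle-Y_{i_*+1,s_{i_*}}&=\sum_{i=1}^{i_*}\sum_j\one\{U_j\le s_i\}Z_jX_j^{(i)},\\
Y_{i,s_i}-Y_{i+1,s_i}&=\sum_j\one\{U_j\le s_i\}Z_j'X_j^{(i)} .
\end{align*}
By the second part of Lemma \ref{lem:chaining} and by \eqref{eq:scales}, each sum over $j$ here has expected sup norm at most $C2^{-i}\Gamma$. Together, these differences change the expected maximum by at most $C\Gamma$.

It remains to compare $Y_{i,s_i}$ with $Y_{i,s_{i-1}}$ for $1\le i\le i_*$. Condition on the set $S=\{j:U_j\le s_{i-1}\}$ and on all variables indexed outside $S$, and absorb their contribution into the drift. In both functions, every $j\in S$ contributes $X_j^{[i]}$ multiplied by $Z_j'$ or by $Z_j$. The first choice is made independently for each $j$, with probability $2^{-p}$ in $Y_{i,s_i}$ and with probability one in $Y_{i,s_{i-1}}$. Proposition \ref{prop:swap} bounds the difference of expected maxima by $Cp^3M^2i2^{-i/2}\Gamma$. These bounds are summable in $i$.
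\end{proof}

\begin{theorem}\label{thm:main}
Let $2\le p<\infty$, $1/\alpha+1/p=1$ and $M\ge1$. Let $\xi_1,\dots,\xi_n$ be independent, with $\E\xi_j=0$, $\E\xi_j^2=1$ and $\E\exp(|\xi_j/M|^\alpha)\le2$. For every finite $T\subset\R^n$ and every $h:T\to\R$,
\[
|c_\xi(T,h)-g(T,h)|\le Cp^3M^3\,\gamma_\alpha(T,\ell_p).
\]
\end{theorem}

\begin{proof}
Translating $T$ changes neither expectation, so we may use the chain in \eqref{eq:chain}, with $\Gamma=2\gamma_\alpha(T,\ell_p)$. By Lemmas \ref{lem:chaining} and \ref{lem:split}, discarding $X^{(0)}$ changes each expectation by at most $CM\Gamma$. Since $\Pp(|\xi_j|>Mx)\le\min\{1,2e^{-x^\alpha}\}\le e^{1-x}$, Proposition \ref{prop:spread} applies to the remaining part $X^{[1]}$.
\end{proof}

\begin{remark}
Since $\gamma_\alpha(T,\ell_p)\le CR_p(\log|T|)^{1-1/p}$, the case $p=4$ contains Theorem \ref{thm:sharma}, apart from the power of $M$. It needs neither the term in $R_\infty$ nor the condition on third moments. The tail exponent $\alpha$ cannot be lowered: for $T=\{e_1,\dots,e_n\}$ the conclusion forces $\E\max_j\xi_j=O((\log n)^{1/\alpha})$.
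\end{remark}

\section{Discussions and further remarks}\label{sec:4}

When a set is the image of a map that is not injective, we assign to each point the largest drift among its preimages. Theorem \ref{thm:main} thus applies to parametrized sets as well.

\subsection{Optimality on every metric space}

For a finite metric space $(T,d)$, let $\Delta_p(T,d)$ be the supremum of $|r(X(S),h)-g(X(S),h)|$. The supremum is over nonempty subsets $S\subset T$, dimensions $n$, $1$-Lipschitz maps $X:S\to\ell_p^n$ and drifts $h$.

\begin{theorem}\label{thm:converse}
For $2\le p<\infty$ and every finite metric space,
\[
C^{-1}\gamma_\alpha(T,d)\le\Delta_p(T,d)\le Cp^3\gamma_\alpha(T,d).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound we use the following case of Talagrand's partitioning theorem \cite[Section 1.3]{Tal05}. Let $1\le\alpha\le2$, let $k_0\ge1$ be an integer, and let $F$ be a nonnegative increasing function on the subsets of $T$. Suppose that
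\begin{equation}\label{eq:growth}
F\Big(\bigcup_{l\le N}A_l\Big)\ge a2^{k/\alpha}+\min_{l\le N}F(A_l)
\end{equation}
whenever $k\ge0$, $a>0$, $N=2^{2^{k+k_0}}$, and the $A_l$ are nonempty subsets of balls of radius $a/8$ with $a$-separated centers. Then $\gamma_\alpha(T,d)\le C_{k_0}(F(T)+\diam T)$.

Define
\[
F(A)=8\sup\E\max_{t\in S}\big(\langle X(t),G\rangle-\|X(t)\|_1\big),
\]
where the supremum is over nonempty $S\subset A$ and $1$-Lipschitz maps $X:S\to\ell_p^n$ with $\|X(t)\|_p\le\diam A$. With random signs in place of $G$, the maximum is nonpositive. Thus $F(T)\le8\Delta_p(T,d)$.

To verify \eqref{eq:growth}, take such maps on subsets of the $A_l$, and place them on disjoint blocks of coordinates. For each $l$ add a new block of $2^k$ coordinates. On this block give the points of $A_l$ the constant value $a2^{-k/p}/8$, and give all other points the value zero. Every resulting vector has norm at most $a/4+a/8$. Different sets $A_l$ are at distance at least $3a/4$, so the combined map is allowed in the definition of $F(\bigcup A_l)$.

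The new block for $A_l$ contributes $\frac a82^{-k/p}(2^{k/2}g_l-2^k)$. Here the $g_l$ are independent standard Gaussian variables, independent of the old blocks. For a universal $k_0$ we have $\E\max_{l\le N}g_l\ge2\cdot2^{k/2}$. Selecting $l$ with the largest $g_l$ proves \eqref{eq:growth}.

Finally, mapping two points into $\R$ shows that $\diam T\le10\Delta_p(T,d)$.
\end{proof}

\subsection{The endpoint $p=\infty$}

Write $\gamma_1=\gamma_1(T,\ell_\infty)$.

\begin{corollary}\label{cor:endpoint}
Let $M\ge1$, and let the $\xi_j$ be independent and centered, with variance one and $\E\exp(|\xi_j|/M)\le2$. For finite $T$ with $|T|\ge2$ and every $h$,
\[
|c_\xi(T,h)-g(T,h)|\le CM^3\gamma_1\log^3\big(e+g(T)/\gamma_1\big).
\]
\end{corollary}

\begin{proof}
By the majorizing measure theorem \cite{Tal87}, $\gamma_2(T,\ell_2)\le Cg(T)$. Take the common refinement of optimal sequences for $\gamma_1$ and $\gamma_2$, delayed by one level. This gives a chain with $[X]_\infty\le C\gamma_1$ and $[X]_2\le Cg(T)$. For $p=1+\log(e+g(T)/\gamma_1)$, H\"older's inequality gives
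\[
[X]_p\le[X]_\infty^{1-2/p}[X]_2^{2/p}\le C\gamma_1 .
\]
Discarding $X^{(0)}$ costs at most $CM([X^{(0)}]_2+[X^{(0)}]_\infty)\le CM\gamma_1$. Now apply Proposition \ref{prop:spread}.
\end{proof}

At the endpoint there is also a converse for each individual subset of $\R^n$. Let $P_I$ denote the projection onto the coordinates in $I$, and define
\[
\Delta(T)=\max_{S\subset T,\ I\subset\{1,\dots,n\}}|r(P_IS)-g(P_IS)| .
\]

\begin{theorem}\label{thm:boxes}
For every finite $T\subset\R^n$,
\[
\frac{\gamma_1(T,\ell_\infty)}{C\log^3(en)}\le\Delta(T)\le C\log^3(en)\,\gamma_1(T,\ell_\infty).
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:main} with $p=1+\log(en)$.

For the lower bound we adapt the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}. Let $R$ be the $\ell_\infty$ diameter of $T$. Two points and one coordinate show that $R\le10\Delta(T)$. Fix $\eta\in[R/n,R]$. Cover the range of each coordinate by $K=21n$ disjoint intervals of length $\eta/20$, and put $Q=3nK^2$.

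A \emph{box} of $S\subset T$ consists of a set $I$ of coordinates, possibly empty, and a pair of intervals for each $j\in I$. We require the two midpoints in each pair to be at least $0.95\eta$ apart. We also require each of the $2^{|I|}$ choices of intervals to be realized by a point of $S$.

We claim that an $\eta$-separated set $S$ with $|S|\ge Q^k$ has at least $2^k$ boxes. This is clear for $k=0$. For $k\ge1$, form at least $|S|/3$ disjoint pairs of points. At least $|S|/Q$ of these pairs are $\eta$-separated in the same coordinate $j$ and occupy the same two intervals there. This gives two subsets $S^+$ and $S^-$. By induction each has at least $2^{k-1}$ boxes, none of which uses $j$. A box common to both yields one more box of $S$, by adjoining $j$. The claim follows.

There are at most $Q^d$ boxes with $|I|\le d$. Hence, if $d$ is the largest dimension of a box of $S$, then $\log|S|\le C(1+d)\log^2(en)$.

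Choose $2^d$ points realizing such a box, and project them onto $I$. They lie within $\ell_\infty$ distance $\eta/40$ of the corresponding points in the product of the pairs of midpoints. For that product, $r-g\ge(1-\sqrt{2/\pi})\,0.475\,d\eta$. The perturbation changes $r-g$ by at most $d\eta/20$, so $\Delta(T)\ge d\eta/25$.

Thus the covering numbers satisfy $\eta\log N(T,\ell_\infty,\eta)\le C\Delta(T)\log^2(en)$ for $R/n\le\eta\le R$. For smaller $\eta$ use $\log N(T,\ell_\infty,\eta)\le n\log(3R/\eta)$. Dudley's bound $\gamma_1\le C\int_0^R\log N(T,\ell_\infty,\eta)\,d\eta$ completes the proof.
\end{proof}

\begin{remark}
We have not been able to remove the logarithm from Corollary \ref{cor:endpoint}. We do not know whether the factor $p^3$ in Theorem \ref{thm:main} can be replaced by a constant.
\end{remark}

\subsection{Empirical processes}

Let $x_1,x_2,\dots$ be i.i.d.\ with law $P$, and let $\cF$ be a finite class of centered functions in $L_2(P)$. Let $(\mathbb G_f)_{f\in\cF}$ be the centered Gaussian process with covariance $\int ff'\,dP$. Put
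\[
\cF_m=\{(f(x_1),\dots,f(x_m)):f\in\cF\},\qquad
e_n(\cF)=\Big|\E\max_{f\in\cF}\frac1{\sqrt n}\sum_{i=1}^nf(x_i)-\E\max_{f\in\cF}\mathbb G_f\Big| .
\]

\begin{theorem}\label{thm:emp}
Let $2\le p<\infty$ and $0\le\kappa<1/2$. Suppose that $\E\gamma_\alpha(\cF_m,\ell_p)\le\Gamma\max\{1,m/n\}^\kappa$ for all $m\ge1$. Then $e_n(\cF)\le C_\kappa p^3\,\Gamma/\sqrt n$.
\end{theorem}

\begin{proof}
Write $V_i=(f(x_i))_{f\in\cF}$ and $a_m=\E\max_\cF(V_1+\dots+V_m)$. By Jensen's inequality, $a_m\ge a_{m-1}$. Evaluating $V_m$ at a maximizer of the full sum and using exchangeability gives $a_m-a_{m-1}\le a_m/m$. By symmetrization and chaining,
\[
a_m\le C\E\gamma_2(\cF_m,\ell_2)\le C\sqrt m\,\E\gamma_\alpha(\cF_m,\ell_p).
\]
Hence $a_m-a_{m-1}\le C\Gamma\max\{m^{-1/2},n^{-1/2}\}$, and so $|a_m-a_n|\le C\Gamma|m-n|/\sqrt n$. We may therefore replace the sample size by a Poisson variable of mean $n$, at a cost of $C\Gamma$.

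Let $N_k$ be Poisson with mean $4^kn$, and let $\epsilon_{k,i}$ be signs with mean $2^{-k}$. Take all these variables independent of each other and of the sample, and put
\[
Z_k=2^{-k}\sum_{i\le N_k}\epsilon_{k,i}V_i .
\]
Then $Z_0$ is the Poissonized sum. As $k\to\infty$, $Z_k$ converges in law to $\sqrt n\,\mathbb G$. Its covariance is constant, so the expected maxima converge too.

Let $B_i$ be independent Bernoulli variables of mean $1/4$. By Poisson thinning, $Z_k$ and $Z_{k+1}$ have the laws of
\[
2^{-k}\sum_{i\le N_{k+1}}B_i\epsilon_{k,i}V_i\qquad\text{and}\qquad2^{-k}\sum_{i\le N_{k+1}}\big(\tfrac12-B_i\big)\epsilon_{k,i}V_i ,
\]
respectively. The bounded variables $B_i$ and $\frac12-B_i$ have the same mean and variance. Condition on everything else, treat the common mean as a drift, and apply Theorem \ref{thm:main} twice. This gives
\[
|\E\max Z_k-\E\max Z_{k+1}|\le Cp^32^{-k}\Gamma\,\E\max\{1,N_{k+1}/n\}^\kappa\le Cp^32^{-(1-2\kappa)k}\Gamma .
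\]
Sum over $k$ and divide by $\sqrt n$.
\end{proof}

We record two consequences. Neither depends on $|\cF|$.

\emph{Lipschitz classes with finitely many moments.} Suppose that $|f(x)-f'(x)|\le L(x)\,d(f,f')$, where $L\in L_p(P)$ and $2<p<\infty$. Then $\E\gamma_\alpha(\cF_m,\ell_p)\le m^{1/p}\|L\|_{L_p}\gamma_\alpha(\cF,d)$, and therefore
\[
e_n(\cF)\le C_p\,\|L\|_{L_p}\,\gamma_\alpha(\cF,d)\,n^{1/p-1/2}.
\]

\emph{Polynomial entropy.} Suppose that $\log N(\cF,\|\cdot\|_\infty,\varepsilon)\le\varepsilon^{-\beta}$ for all $\varepsilon>0$, where $1<\beta<2$. Choose $p$ with $\alpha<\beta$. Use the entropy assumption at the levels with $2^k\le m$, and volumetric covers of the cells at higher levels. This gives
\[
\gamma_\alpha(\cF_m,\ell_p)\le Cm^{1/p}\Big(\sum_{2^k\le m}2^{k/\alpha-k/\beta}+m^{-1/\beta}\sum_{2^k>m}2^{k/\alpha}2^{-2^k/m}\Big)\le C_\beta m^{1-1/\beta}.
\]
Consequently,
\[
e_n(\cF)\le C_\beta\,n^{1/2-1/\beta}.
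\]
A coupling with this rate is constructed in \cite{PB} for certain Sobolev balls. Our conclusion concerns only expected suprema, but it assumes nothing about the class beyond its entropy.

This rate is optimal in the worst case. Let $P$ be uniform on $n$ points, and let $\cF$ consist of the centered versions of all functions with values $\pm n^{-1/\beta}/4$. The entropy assumption holds. A binomial variable with parameters $(n,1/n)$ has mean absolute deviation $2(1-1/n)^n$, so
\[
e_n(\cF)=\tfrac14\big(\sqrt{2/\pi}-2/e+o(1)\big)\,n^{1/2-1/\beta}.
\]

\end{document}
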